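\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LOO}{\mathcal O}
\newcommand{\F}{\mathcal F}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\numberwithin{equation}{section}
\title{Certification--Regret Tradeoffs for Projection-Free\\
Online Convex Optimization on a Fixed Body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
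We determine how much regret one known body can force on an online learner that
accesses its feasible set through a linear optimization oracle. The learner may be
designed for that body, but it must be feasible with probability $1-\delta$ on every
body that contains a supplied ball of radius $r$ and has diameter at most $D$. For
$\delta=0$ and $q-1$ usable calls, \citet{aggarwal2026} exhibited a body that forces
the full minimax regret, of order $GD\max\{\sqrt T,Tq^{-1/4}\}$. For $\delta\le1/16$
and $\kappa=D/r\ge5$, we prove that the strongest possible bound of this kind is
\[
 GD\max\Bigl\{\sqrt T,\;T\min\bigl\{q^{-1/4},\sqrt{\kappa\log(1/\delta)/q}\bigr\}\Bigr\},
\]
up to a factor $O(\log^{3/4}T)$. The lower bound extends the fourth-root law to
constant failure probability, and separately to well-rounded bodies. The upper bound
shows that the two extensions cannot be combined. On any well-rounded body, in any
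dimension, polylogarithmically many random spot checks per round give $O(GD\sqrt T)$
regret, whereas almost-sure feasibility can require order $T$ calls per round. We also
obtain the dependence on smoothness, sharp up to constants at $\delta=0$, and extend
the upper bound to exponentially large families of candidate bodies.
\end{abstract}

\section{Introduction}\label{sec:intro}
In online convex optimization, a learner plays $T$ points of a convex set of diameter
$D$ against convex $G$-Lipschitz losses. Projections give regret $O(GD\sqrt T)$
\citep{zinkevich2003}, and one linear optimization per round gives $O(GDT^{3/4})$
\citep{hazan2012}. The second rate is now known to be optimal in high dimension, for
two different reasons. \citet{sinha2026} and \citet{weibel2026} hide the body by a
rotation, so that good actions are hard to find. \citet{aggarwal2026} uses an explicit
product of a cube and a simplex. There the learner can compute good actions, but it
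needs many oracle replies to certify that they are feasible.

The certification argument needs no secret body, and with $q-1$ calls it gives the
whole tradeoff $\max\{\sqrt T,Tq^{-1/4}\}$. It has three restrictions. Feasibility
must hold with probability exactly one. The supplied ball has radius only of order
$D/\sqrt q$. For smooth losses, the bound weakens to order $Tq^{-1/3}$. Which of
these restrictions could a better fixed body remove?

We answer this question by computing the \emph{fixed-body value} $\F$. This is the
largest regret that one body can force on all learners whose probability of ever
playing an infeasible point is at most $\delta$ on every consistent instance. Let
$\kappa$ be the ratio of the diameter bound to the supplied radius, and let
$\lambda=\beta D/G$ for $\beta$-smooth losses, with $\lambda=\infty$ in the nonsmooth
case. We prove
\begin{equation}\label{eq:intro}
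 \F=\widetilde\Theta\Bigl(GD\max\bigl\{\sqrt T,\,T\sqrt{k_*/q}\bigr\}\Bigr),\qquad
 k_*=\min\Bigl\{\sqrt q,\ \max\{1,(\lambda^2q)^{1/3}\},\ \kappa\log_2\tfrac1\delta\Bigr\}.
\end{equation}
One may read $k_*$ as the number of calls needed for each change of action. Roundness
and confidence enter only through the product $\kappa\log(1/\delta)$. The fourth-root
law persists when this product is at least of order $\sqrt q$, and it fails below
that scale, up to logarithms.

\paragraph{Technical novelty: certifying a trajectory by spot checks.}
Suppose an action is a mixture of predicted vertices. If it violates a true constraint
by $\varepsilon D$, a random vertex of the mixture violates that constraint with
probability at least $\varepsilon$. Checking every action separately in this way costs
order $\kappa\sqrt T$ calls per round at the accuracy needed for $\sqrt T$ regret. We
check only the change in the mixture. We measure it in a Wasserstein distance that
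sees polynomially many linear functionals at a time. A minimax argument turns a small
change in this distance into one sampling distribution that tests all halfspaces. A
martingale argument gives a regularizer whose mixtures move by only
$\widetilde O(T^{-1/2})$ per round, whatever the dimension and the vertex set.

\paragraph{Technical novelty: a hull restriction that tolerates errors.}
The hull lemma of \citet{aggarwal2026} intersects one feasibility event for each
subset of the vertices, so it does not tolerate constant failure probability. We split
the simplex into order $\kappa$ groups of order $\log(1/\delta)$ coordinates, and give
each group its own marker coordinate in each phase. The markers allow the restriction
to be proved for one group at a time, with a union bound over the subsets of that
group only. The learner may escape the restriction in a small fraction of the groups.
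The supplied ball helps by order $1/\kappa$ in each group, which is too little to
matter. Each phase therefore costs order $\kappa\log(1/\delta)$ calls.

\paragraph{Contributions.}
\begin{enumerate}
\item Theorem~\ref{thm:main} proves \eqref{eq:intro} under simultaneous total and
per-round budgets. Proposition~\ref{prop:spot} gives the spot-checking learner, and
Proposition~\ref{prop:lower} gives the hard body.
\item Corollaries~\ref{cor:range}--\ref{cor:smooth} locate the range of the
fourth-root law, the per-round budget for $\sqrt T$ regret, and the exact order of the
smooth fixed-body value at $\delta=0$.
\item Theorem~\ref{thm:family} treats an unknown member of a family of $2^b$
instances. At one call per round and constant $\kappa$ and $\delta>0$, a $T^{3/4}$
lower bound needs $\exp(\widetilde\Omega(\sqrt T))$ instances. At $\delta=0$, one
instance suffices.
\end{enumerate}
Our upper bounds count oracle calls and allow unlimited computation between them. They
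limit what any lower-bound construction can achieve; we do not claim that the
spot-checking learner is computationally efficient.

\section{Related work}\label{sec:related}
\paragraph{Fixed bodies.}
The closest work is \citet{aggarwal2026}, whose protocol we adopt. Proposition~4.7 and
Theorem~5.1 of that paper are lower bounds on $\F$ at $\delta=0$. Our lower bound
reuses two of its ideas: replaying a transcript on a smaller body, and coupling fresh
phase signals to a shared simplex. The simplex obstruction goes back to
\citet{jaggi2013} and \citet{lan2013}. Our scheduling lemma is the two-copy schedule
of \citet{aggarwal2026}, which builds on the blocking of \citet{garber2022}.

\paragraph{Hidden bodies.}
\citet{sinha2026} proves an $\Omega(T^{3/4})$ bound for deterministic learners.
\citet{weibel2026} prove one for randomized learners that play certified points. Both
use linear losses. Both also give a fixed instance for learners whose queries lie in
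the span of past observations, and rotate it to handle arbitrary queries. The
randomized result rules out the dimension-free $T^{2/3}$ minimax upper bound
contemplated in Remark~5.4 of \citet{aggarwal2026}. Corollary~\ref{cor:smooth} shows
that this rate does hold on each fixed body, so hiding the body is necessary for their
theorem.

\paragraph{Proof ingredients.}
Random verification of a claimed input is the subject of randomized certificate
complexity \citep{aaronson2008}. Our distance is a variant of the max-sliced and
subspace-robust Wasserstein distances \citep{deshpande2019,paty2019}. The construction
of a convex potential from a martingale inequality follows \citet{pisier1975} and, in
online learning, \citet{srebro2011}. We prove the required inequality by sequential
chaining \citep{rakhlin2015}, with covers obtained from a mistake bound as in
\citet{zhang2002}. Averaging sampled vertices for smooth losses is the device of
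\citet{hazan2020}. Section~\ref{sec:family} uses halving \citep{littlestone1988} in
the manner of query learning \citep{hegedus1995}. Table~\ref{tab:comparison} compares
the rates.

\begin{table}[t]
\centering\small
\caption{Regret divided by $GD$ at one call per round. Here
$\chi=\kappa\log_2(1/\delta)$. The last three rows are two-sided bounds on the
fixed-body value.}\label{tab:comparison}
\begin{tabular}{@{}lllll@{}}
\toprule
Work & Regret & Body & Losses & Feasibility\\
\midrule
\citet{sinha2026} & $\Omega(T^{3/4})$ & Hidden & Linear & Deterministic\\
\citet{weibel2026} & $\Omega(T^{3/4})$ & Hidden & Linear & Certified\\
\citet{aggarwal2026} & $\Omega(T^{3/4})$ & Fixed & Convex & $\delta=0$, $\kappa\asymp\sqrt T$\\
\citet{aggarwal2026} & $\Omega(T^{2/3})$ & Fixed & $\lambda\asymp1$ & $\delta=0$\\
\midrule
Corollary~\ref{cor:range} & $\Theta(T^{3/4})$ & Fixed & Convex & $\chi\ge\sqrt T$\\
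Theorem~\ref{thm:main} & $\widetilde\Theta(\sqrt{\chi T})$ & Fixed & Convex & $\chi\le\sqrt T$\\
Corollary~\ref{cor:smooth} & $\Theta(T^{2/3})$ & Fixed & $\lambda\asymp1$ & $\delta=0$, any $\kappa\ge5$\\
\bottomrule
\end{tabular}
\end{table}

\section{System model and preliminaries}\label{sec:model}
\subsection{Online protocol and failure probability}
The learner receives a finite-dimensional Euclidean space $E$, a horizon $T$, constants
$G,D>0$ and $\beta\in[0,\infty]$, and a ball $C$ of radius $r$, which we center at the
origin. It also receives a total budget $Q\ge0$ and a per-round cap
$B\in\{1,2,\ldots,\infty\}$. An \emph{instance} is a compact convex set $K\supseteq C$
of diameter at most $D$, together with a fixed measurable map $\LOO$ such that
$\LOO(d)$ minimizes $\ip d\cdot$ over $K$.

The losses $f_1,\ldots,f_T$ are fixed in advance. They are convex and $G$-Lipschitz on
all of $E$, and have $\beta$-Lipschitz gradients if $\beta<\infty$. The loss $f_t$ is
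revealed after the action $x_t$. Calls may be made at any time and in any direction.
We write
\[
 \Reg_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in K}\sum_{t=1}^Tf_t(u),\qquad
 q=1+\min\{Q,BT\},\qquad \kappa=\frac Dr,\qquad \lambda=\frac{\beta D}G.
\]

\begin{definition}[$\delta$-admissibility]
A run \emph{fails} if some action lies outside $K$. A randomized learner is
\emph{$\delta$-admissible} if it obeys both budgets and fails with probability at most
$\delta$, for every instance and every loss sequence.
\end{definition}
The case $\delta=0$ is admissibility in the sense of \citet{aggarwal2026}.

\subsection{The fixed-body value and standard facts}
Let $\Reg_T^\circ$ equal $GDT$ on a failed run and $\Reg_T$ otherwise, so that failure
is never rewarded. Define
\begin{equation}\label{eq:value}
 \F=\sup_{E,\,(K,\LOO)}\ \ \inf_{\delta\text{-admissible learners}}\ \
 \sup_{f_1,\ldots,f_T}\E\Reg_T^\circ,
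\end{equation}
where regret is evaluated on $(K,\LOO)$. The learner is chosen after the instance and
may contain its full description, but admissibility still ranges over all instances.
Thus $\F$ is the best lower bound that a single instance can witness. Rescaling space
and losses preserves $\kappa$ and $\lambda$, so we may normalize $G$ and $D$ freely.

Besides the minimax theorem and the usual analysis of online gradient descent, we use
three known facts.
\begin{itemize}
\item[(F1)] A deterministic $0$-admissible learner has
$\Reg_T\le6GD\max\{\sqrt T,Tq^{-1/4}\}$ on every instance
\citep[Theorem~4.1]{aggarwal2026}.
\item[(F2)] A compact convex set in $E$ is the closed convex hull of its exposed
points, that is, of the points that uniquely minimize some linear function
\citep[Theorem~18.7]{rockafellar1970}.
\item[(F3)] If $n$ martingales start at zero and have $M$ increments bounded by
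$\gamma$ in absolute value, their expected maximum at time $M$ is at most
$\gamma\sqrt{2M\ln n}$. This is the standard consequence of Hoeffding's lemma.
\end{itemize}

\section{Regret on a fixed body under simultaneous budgets}\label{sec:main}
For $x\in[1,\infty]$, put
\begin{equation}\label{eq:rate}
 k_*(x)=\min\bigl\{\sqrt q,\ \max\{1,(\lambda^2q)^{1/3}\},\ x\bigr\},\qquad
 \Upsilon(x)=\max\bigl\{\sqrt T,\ T\sqrt{k_*(x)/q}\bigr\}.
\end{equation}

\begin{theorem}[Fixed-body characterization]\label{thm:main}
There are universal constants $c_1,c_2>0$ with the following property. Let
$\kappa\ge5$, $0\le\delta\le1/16$, and $\chi=\kappa\log_2(1/\delta)$. For all
$T,Q,B,\beta$,
\begin{equation}\label{eq:main}
 c_1GD\,\Upsilon(\chi)\le\F\le c_2GD\,\Upsilon\bigl(\chi\log_2^{3/2}(2T)\bigr).
\end{equation}
The lower bound is witnessed by an explicit body of dimension $O(q^2)$ and by losses
with a common minimizer.
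\end{theorem}

\begin{remark}[Size of the gap]
The two sides differ by a factor $O(\log^{3/4}(2T))$. They agree up to constants
whenever $\chi$ is not the smallest term in $k_*(\chi)$, and in particular at
$\delta=0$.
\end{remark}

\subsection{Achievability: stable mixtures and spot checks}\label{sec:upper}
Normalize $G=D=1$. Every instance then lies in the unit ball, and $r=1/\kappa$. A
\emph{$k$-call learner} makes at most $k$ calls in each round, all before the action
of that round. We first construct such learners for a horizon $M$, and afterwards fit
them to the budgets. Set
\begin{equation}\label{eq:parameters}
 \eta=M^{-1/2},\qquad N=\lceil4\kappa^2M^3\rceil,\qquad
 \Lambda=1+6\lceil\log_4M\rceil\sqrt{\ln(2MN+1)}.
\end{equation}

A \emph{reference list} is a nonempty finite subset $V$ of the unit ball, with a
direction $d_v$ for each $v\in V$. To \emph{test} $v$ is to call the oracle at $d_v$.
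The test \emph{passes} if the reply is $v$, so a point outside the true body never
passes. By (F2) and compactness, any given body $K$ has a reference list of exposed
points such that all tests pass on $K$ and every point of $K$ is within $\eta$ of
$\conv V$. We call such a list \emph{accurate for $K$}.

Fix any reference list. Let $\mathcal P$ be the set of distributions on $V$, and let
$\bar\mu$ denote the mean of $\mu\in\mathcal P$. Let $\mathcal L_N$ consist of the
functions
\[
 \psi(x)=F(\ip{h_1}x,\ldots,\ip{h_N}x),
\]
where the $h_i$ are unit vectors and $F$ is $1$-Lipschitz for the $\ell_\infty$ norm on
$\R^N$. Define the symmetric quantity
\[
 W_N(\mu,\mu')=\sup_{\psi\in\mathcal L_N}\int\psi\,d(\mu'-\mu).
\]

\paragraph{Testing a change of mixture.}
A \emph{hinge} is a function $\phi(x)=(\ip hx-c)_+$ with $\norm h=1$ and $c\ge0$. It
measures the violation of one linear constraint and takes values in $[0,1]$ on $V$.

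\begin{lemma}[One distribution tests all halfspaces]\label{lem:test}
For all $\mu,\mu'\in\mathcal P$ there is $\nu\in\mathcal P$ such that every hinge
satisfies
\begin{equation}\label{eq:test}
 \int\phi\,d(\mu'-\mu)\le W_N(\mu,\mu')\,\nu\{\phi>0\}+N^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Each constraint on $\nu$ is closed and $\mathcal P$ is compact, so it suffices to treat
finitely many hinges. By the minimax theorem, it then suffices to show that every
distribution $\pi$ on these hinges satisfies
\begin{equation}\label{eq:dual}
 \E_{\phi\sim\pi}\int\phi\,d(\mu'-\mu)\le p\,W_N(\mu,\mu')+N^{-1/2},
 \qquad p=\max_{v\in V}\pi\{\phi:\phi(v)>0\}.
\end{equation}
The case $p=0$ is trivial. Otherwise draw $\phi_1,\ldots,\phi_N$ independently from
$\pi$, and define
\[
 \psi(x)=\max\Bigl\{\frac1N\sum_ia_i\phi_i(x):\ a\in[0,1]^N,\ \frac1N\sum_ia_i\le p\Bigr\}.
\]
Then $\psi/p\in\mathcal L_N$. Let $\hat p(v)$ be the fraction of indices with
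$\phi_i(v)>0$. Taking $a_i=\min\{1,p/\hat p(v)\}$ on those indices, and zero elsewhere,
gives
\[
 0\le\frac1N\sum_i\phi_i(v)-\psi(v)\le(\hat p(v)-p)_+\qquad(v\in V).
\]
Consequently
\[
 \frac1N\sum_i\int\phi_i\,d(\mu'-\mu)\le p\,W_N(\mu,\mu')+\int(\hat p-p)_+\,d\mu'.
\]
For each $v$, the variable $\hat p(v)$ has mean at most $p$ and variance at most $1/N$.
Taking expectations proves \eqref{eq:dual}.
\end{proof}

\paragraph{A regularizer for mixtures.}
A \emph{splitting tree} is a finite rooted tree labeled by elements of $\mathcal P$.
Each internal node has two children, and its label is the midpoint of their labels
$\mu_+$ and $\mu_-$. Fair coin tosses define a random path from the root to a leaf.
The \emph{variation} of the tree is the expected sum of $\frac12W_N(\mu_-,\mu_+)$ over
the internal nodes of this path.

\begin{lemma}[Variation bound]\label{lem:tree}
A splitting tree of depth at most $M$ has variation at most $\Lambda\sqrt M$.
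\end{lemma}
\begin{proof}
Add trivial splits so that every leaf has depth $M$. Encode the path by independent
signs $\varepsilon_1,\ldots,\varepsilon_M$. Assign any member of $\mathcal L_N$ to each
internal node, and let $\psi_t$, with directions $h_{t,1},\ldots,h_{t,N}$, be the one
met at step $t$. It depends only on $\varepsilon_{<t}$. Draw $v$ from the label of the
final leaf. Given $\varepsilon_{\le t}$, the law of $v$ is the label of the current
node, so
\[
 \E[\varepsilon_t\psi_t(v)\mid\varepsilon_{<t}]=\tfrac12\int\psi_t\,d(\mu_+-\mu_-).
\]
Since the assignment is arbitrary, it suffices to prove
\begin{equation}\label{eq:rademacher}
 \E\max_{v\in V}\sum_{t=1}^M\varepsilon_t\psi_t(v)\le\Lambda\sqrt M.
\end{equation}

A \emph{code of level $j\ge0$} is a list $\omega$ of at most $4^j$ triples
$(t,i,\varsigma)\in[M]\times[N]\times\{-1,1\}$. There are at most $(2MN+1)^{4^j}$ such
codes. Each defines points
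\[
 u_t^\omega=2^{-j}\sum_{(t',i,\varsigma)\in\omega,\ t'\le t}\varsigma\,h_{t',i},
\]
and $u_t^\omega$ depends only on $\varepsilon_{<t}$. We claim that for every path and
every $v\in V$, some code of level $j$ satisfies
\begin{equation}\label{eq:cover}
 |\psi_t(v)-\psi_t(u_t^\omega)|\le2^{-j}\qquad(t=1,\ldots,M).
\end{equation}
Start from $u=0$ and process the steps in order. At step $t$, as long as
$\varsigma\ip{h_{t,i}}{v-u}>2^{-j}$ for some $i$ and $\varsigma$, add
$2^{-j}\varsigma h_{t,i}$ to $u$ and record $(t,i,\varsigma)$. Each update lowers
$\norm{v-u}^2$ by more than $4^{-j}$, and the initial value is at most one. At most
$4^j$ triples are therefore recorded, and the $\ell_\infty$ Lipschitz property gives
\eqref{eq:cover}. At level zero, the empty code works.

Now telescope $\psi_t(v)$ along these approximations for levels
$0,\ldots,\lceil\log_4M\rceil$. The initial term $\sum_t\varepsilon_t\psi_t(0)$ has mean
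zero, and the final remainder contributes at most $\sqrt M$. The differences between
levels $j$ and $j-1$ are at most $3\cdot2^{-j}$ in absolute value. For every fixed pair
of codes of these two levels, clip the differences to that range, multiply them by
$\varepsilon_t$, and sum over $t$. This gives at most $(2MN+1)^{2\cdot4^j}$ martingales,
whose maximum dominates the contribution of level $j$ for every $v$. By (F3), the
expected maximum is at most $6\sqrt{M\ln(2MN+1)}$. Summing over the levels proves
\eqref{eq:rademacher}.
\end{proof}

\begin{lemma}[Stable mixtures]\label{lem:stable}
There is a deterministic measurable rule that selects $\mu_t\in\mathcal P$ from
$g_1,\ldots,g_{t-1}$ with the following property. If all $\norm{g_s}\le1$, then for
$t\le M$ and $u\in\conv V$,
\[
 W_N(\mu_t,\mu_{t+1})\le5\Lambda\eta,\qquad
 \sum_{s\le t}\ip{g_s}{\bar\mu_s-u}\le7\sqrt M.
\]
\end{lemma}
\begin{proof}
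For a splitting tree, let $\tau$ be the length of its random path. Define
\[
 U(\mu)=\sup\bigl\{\text{variation}/\Lambda-\eta\,\E\tau\bigr\},
\]
where the supremum is over trees of any depth with root label $\mu$. The one-node tree
gives $U\ge0$. Cut any tree into layers of depth $M$ and apply Lemma~\ref{lem:tree} to
each piece. Its variation is at most
$\Lambda\sqrt M\,\E\lceil\tau/M\rceil\le\Lambda(\sqrt M+\eta\E\tau)$, so
$U\le\sqrt M$. Joining two trees under a new root shows that
\[
 U\Bigl(\frac{\mu+\mu'}2\Bigr)\ge\frac{U(\mu)+U(\mu')}2+\frac{W_N(\mu,\mu')}{2\Lambda}-\eta.
\]
Hence $R(\mu)=\norm{\bar\mu}^2/\eta-U(\mu)$ satisfies $|R|\le\sqrt M$ and
\begin{equation}\label{eq:midpoint}
 R\Bigl(\frac{\mu+\mu'}2\Bigr)\le\frac{R(\mu)+R(\mu')}2
 -\frac{\norm{\bar\mu-\bar\mu'}^2}{4\eta}-\frac{W_N(\mu,\mu')}{2\Lambda}+\eta.
\end{equation}

Let $\Phi_t(\mu)=R(\mu)+\sum_{s<t}\ip{g_s}{\bar\mu}$ and $\Phi_t^*=\inf\Phi_t$. Fix a
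sequence in $\mathcal P$ whose pairs $(\mu,R(\mu))$ are dense in the graph of $R$. Let
$\mu_t$ be its first element with $\Phi_t(\mu_t)\le\Phi_t^*+\eta$. This choice exists
and is measurable.

Write $e=\norm{\bar\mu_{t+1}-\bar\mu_t}$ and $W=W_N(\mu_t,\mu_{t+1})$. Compare each
near-minimizer with the midpoint of $\mu_t$ and $\mu_{t+1}$, using \eqref{eq:midpoint}.
This shows that both $\Phi_t(\mu_{t+1})-\Phi_t(\mu_t)$ and
$\Phi_{t+1}(\mu_t)-\Phi_{t+1}(\mu_{t+1})$ are at least $e^2/(2\eta)+W/\Lambda-4\eta$.
Their sum is $\ip{g_t}{\bar\mu_t-\bar\mu_{t+1}}\le e$, so
\[
 e^2/\eta+2W/\Lambda\le e+8\eta.
\]
It follows that $e\le4\eta$. Since $e-e^2/\eta\le\eta/4$, it also follows that
$W\le5\Lambda\eta$.

Finally, $\Phi_{s+1}^*\ge\Phi_{s+1}(\mu_{s+1})-\eta\ge\Phi_s^*+\ip{g_s}{\bar\mu_{s+1}}-\eta$.
Summing and using $|R|\le\sqrt M$ gives
$\sum_{s\le t}\ip{g_s}{\bar\mu_{s+1}-u}\le2\sqrt M+t\eta$. Replacing $\bar\mu_{s+1}$ by
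$\bar\mu_s$ adds at most $4t\eta$.
\end{proof}

\paragraph{The spot-checking learner.}
Given $0<\delta<1$, let $k=\lceil12\kappa\Lambda\ln(1/\delta)\rceil$. Round $t$ proceeds
as follows.
\begin{enumerate}
\item Compute $\mu_t$ by Lemma~\ref{lem:stable}. Put $\nu_1=\mu_1$. For $t\ge2$, let
$\nu_t$ be a fixed choice of the distribution in Lemma~\ref{lem:test} for the pair
$(\mu_{t-1},\mu_t)$.
\item Test $k$ independent samples from $\tilde\nu_t=(\mu_1+5\nu_t)/6$. If any test
does not pass, play $0$ in this and all later rounds.
\item Otherwise play $x_t=\alpha_t\bar\mu_t/(1+\eta)$, where
$\alpha_t=\min\{1,\eta t\}$. Let $g_t$ be the subgradient of least norm of $f_t$ at
$x_t$.
\end{enumerate}
Division by $1+\eta$ creates a margin for the tests. The factor $\alpha_t$ leaves time
to check the initial mixture.

\begin{proposition}[Spot checks]\label{prop:spot}
For any reference list, this learner fails with probability at most $\delta$ on every
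instance and loss sequence. If all tests through round $t$ pass, then
\begin{equation}\label{eq:spot}
 \sum_{s\le t}\ip{g_s}{x_s-u}\le10\sqrt M
\end{equation}
for every $u$ within $\eta$ of $\conv V$. In particular, if the list is accurate for
$K$, then every run on $K$ is feasible and has regret at most $10\sqrt M$.
\end{proposition}
\begin{proof}
We have $\norm{x_s-\bar\mu_s}\le1-\alpha_s+\eta$, and these terms sum to at most
$2\sqrt M$. Moving $u$ into $\conv V$ costs at most $\sqrt M$. Together with
Lemma~\ref{lem:stable}, this proves \eqref{eq:spot}. The last assertion follows from
convexity of the losses and from $x_t\in\conv(V\cup\{0\})$.

For the failure probability, fix an instance with body $K'$ and fix the losses. The
sequences $x_t,\mu_t,\nu_t$ obtained by ignoring the tests are deterministic, and each
actual action is $x_t$ or $0$. If all $x_t$ lie in $K'$, no run fails. Otherwise let
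$t$ be the first index with $x_t\notin K'$. A run can fail only if all tests through
round $t$ pass.

Choose a unit vector $h$ with $\ip h{x_t}>c:=\max_{x\in K'}\ip hx$. Since
$C\subseteq K'$, we have $c\ge r$. Let $\phi$ be the corresponding hinge and let
$H=\{v\in V:\phi(v)>0\}$. No point of $H$ passes a test. On one side,
\[
 \alpha_t\int\phi\,d\mu_t\ge\alpha_t\ip h{\bar\mu_t}-c>(1+\eta)c-c\ge\eta r.
\]
On the other side, $\int\phi\,d\mu_1\le\mu_1(H)$, and Lemmas~\ref{lem:test}
and~\ref{lem:stable} give
\[
 \alpha_t\int\phi\,d\mu_t
 \le\eta t\,\mu_1(H)+\sum_{s=2}^t\bigl(5\Lambda\eta\,\nu_s(H)+N^{-1/2}\bigr)
 \le6\Lambda\eta\sum_{s\le t}\tilde\nu_s(H)+\frac{\eta r}2.
\]
Therefore $\sum_{s\le t}\tilde\nu_s(H)\ge1/(12\kappa\Lambda)$. All samples avoid $H$
with probability at most $\exp(-k/(12\kappa\Lambda))\le\delta$.
\end{proof}
The samples only decide when to stop, so the first violated constraint does not depend
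on them. This is why the proof needs no union bound over halfspaces.

\paragraph{Smooth losses.}
For smooth losses, the learner can instead play the average of its samples.

\begin{proposition}[Averaged replies]\label{prop:smooth}
Let $\lambda<\infty$. For every body $K$ and integer $k\ge1$, some $k$-call learner
never fails on any instance and has expected regret at most $2\sqrt M+\lambda M/k$ on
$K$.
\end{proposition}
\begin{proof}
Take a list accurate for $K$. Run projected gradient descent on $\conv V$ with step
size $\eta$ and iterates $y_t$. Draw $k$ independent points from a distribution on $V$
with mean $y_t$, call the oracle at their directions, and play the average $x_t$ of the
replies. This action is always feasible. Update with $g_t=\nabla f_t(x_t)$.

On $K$ the replies equal the samples. Given the past, $x_t$ therefore has mean $y_t$
and $\E\norm{x_t-y_t}^2\le1/k$. Convexity and smoothness give
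\[
 f_t(x_t)-f_t(u)\le\ip{g_t}{y_t-u}+\lambda\norm{x_t-y_t}^2+\ip{\nabla f_t(y_t)}{x_t-y_t}.
\]
The last term has mean zero. The first sums to at most $\sqrt M$ for $u\in\conv V$, and
hence to at most $2\sqrt M$ for $u\in K$.
\end{proof}

\paragraph{Scheduling under both caps.}
It remains to spread the calls over the available rounds.

\begin{lemma}[Interleaved blocks]\label{lem:schedule}
Let $\Gamma\ge1$ and $\epsilon\ge0$. Suppose that for each $M\le T$, a $k$-call learner
fails with probability at most $\delta/2$ on every instance, and has regret at most
$\Gamma\sqrt M+\epsilon M$ on a specified set of instances. Then a $\delta$-admissible
learner has regret at most
\[
 4\Gamma\sqrt{T+2kT^2/q}+\epsilon T
\]
on that set. This holds both for sure bounds and for bounds in expectation.
\end{lemma}
\begin{proof}
If $q=1$, always playing $0$ suffices. Otherwise put
$L=\lceil kT/(q-1)\rceil\le1+2kT/q$. If $L>T$, playing $0$ again suffices. For $L\le T$,
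form $\lfloor T/L\rfloor$ blocks of length $L$. Play $0$ in the first block and in the
leftover rounds, at cost at most $2L\le2\sqrt{TL}$.

Assign the other blocks alternately to two copies of the given learner. Each copy
treats a block as one round with the averaged loss, and makes its calls during the
preceding block. At that time it already has all of its earlier feedback. Both budgets
hold, because $k\le BL$ and $k\lfloor T/L\rfloor\le q-1$. The copies contribute at most
$2\Gamma\sqrt{TL}+\epsilon T$ to the regret. The combined run fails only if one of the
copies fails.
\end{proof}

\subsection{Lower bound: marked groups and local hull restrictions}\label{sec:lower}
\begin{proposition}[An explicit hard body]\label{prop:lower}
Assume the hypotheses of Theorem~\ref{thm:main}, and normalize $G=D=5/2$. There are an
instance of dimension $O(q^2)$ and a finite distribution of loss sequences, each with a
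common minimizer, on which every $\delta$-admissible learner has
\begin{equation}\label{eq:lower}
 \E\Reg_T^\circ\ge\frac1{12}\max\Bigl\{\sqrt T,\ T\sqrt{\frac{k_*(\chi)}{850\,q}}\Bigr\}.
\end{equation}
\end{proposition}
\begin{proof}
\textbf{Parameters.}
In this normalization, $\beta=\lambda$ and $r=5/(2\kappa)\le1/2$. Write
$k_*=k_*(\chi)\ge1$. We use $n$ groups of size $s$, where
\[
 n=\min\{\lfloor\kappa/5\rfloor,\lfloor k_*\rfloor\},\qquad
 s=\min\{\lfloor\log_2(1/\delta)\rfloor-3,\ \lfloor k_*/n\rfloor\},\qquad k=ns.
\]
Both $n$ and $s$ are positive. If either minimum is attained by its second entry, then
$k\ge k_*/2$. Otherwise $k\ge(\kappa/10)\log_2(1/\delta)/5$. Thus
\begin{equation}\label{eq:groups}
 k_*/50\le k\le k_*,\qquad rn\le1/2,\qquad 2^s\delta\le1/8.
\end{equation}
Put $m=\lceil16q/k\rceil$ and $A=16q$. Since $k\le\sqrt q$, we have $k\le m\le17q/k$.
Assume until the last step that $m\le T$.

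\medskip\noindent\textbf{The body and its sub-bodies.}
A point has coordinates
\[
 x=(\xi,z,y,w)\in\R\times\R^{m\times A}\times\R^{m\times A\times n}\times\R^{n\times s}.
\]
The height $\xi$ separates the vertices from the ball. The block $z$ carries the phase
signals, $y$ carries the markers, and $w$ is the shared simplex. For a word
$a\in[A]^m$, a group $\ell\in[n]$, and an index $i\in[s]$, let $v(a,\ell,i)$ have
\[
 \xi=1,\qquad z_{j,a_j}=y_{j,a_j,\ell}=m^{-1/2}\ \ (j\in[m]),\qquad w_{\ell,i}=1,
\]
and all other coordinates zero. Let $V$ be the set of these points, in a fixed order.
They have norm $2$ and mutual distances at most $\sqrt6$. Hence $K=\conv(C\cup V)$ has
diameter at most $5/2$. Its dimension is $O(q^2)$, because $mn\le17q$.

For nonempty $V'\subseteq V$, equip $\conv(C\cup V')$ with the following oracle. On
input $d$, list the points of $V'$ in order, followed by $-rd/\norm d$ (or by $0$ if
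$d=0$), and return the first minimizer in the list. Each such sub-body is an instance,
and $V'=V$ defines the oracle of $K$. We need two properties.

First, if the reply on $K$ is not in $V\setminus V'$, the sub-body gives the same reply.
Second, if $\ip hv\le0$ for all $v\in V'$, then
\begin{equation}\label{eq:cut}
 \ip hx\le2r\norm h\,(1-\xi)\qquad\bigl(x\in\conv(C\cup V')\bigr).
\end{equation}
Indeed, if a representation of $x$ puts weight $\rho$ on $C$, then
$\ip hx\le\rho r\norm h$ and $1-\xi\ge\rho(1-r)\ge\rho/2$.

\medskip\noindent\textbf{Losses and common minimizer.}
Draw $\sigma$ uniformly from $[A]^m$. Use $m$ phases of $\lfloor T/m\rfloor$ rounds,
followed by zero losses. Let $\theta=1/(3\sqrt m)$, and let $\bar w$ have all entries
equal to $1/k$. Define $P(u)=u^2$ on $[0,1/2]$ and $P(u)=u-1/4$ for $u>1/2$, so that
$P(u)\ge u-1/4$ throughout. The loss in phase $j$ is
\begin{equation}\label{eq:loss}
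 f_t(x)=1-\xi+\theta\Bigl(1-\sqrt m\,z_{j,\sigma_j}+P\bigl(\sqrt k\,\norm{w-\bar w}\bigr)\Bigr).
\end{equation}
When $k=1$, omit the term containing $P$.

These losses are convex, with gradient norm at most $\sqrt{1+1/9+1/9}\le G$. For $k=1$
they are affine. For $k\ge2$ we have $k^3\le\lambda^2q$, so their smoothness is at most
$2\theta k\le k^{3/2}/(6\sqrt q)\le\beta$. The affine part of \eqref{eq:loss} is
nonnegative on $V$, and it is at least $1-4r/3>0$ on $C$. All losses are therefore
nonnegative on $K$. They all vanish at the average of the $k$ points
$v(\sigma,\ell,i)$, which is a common minimizer.

\medskip\noindent\textbf{The restriction within one group.}
Fix $\sigma$ and a round $t$ in phase $j$. For $\ell\in[n]$ and $S\subseteq[s]$, let
$K_{\ell,S}$ be the sub-body obtained by deleting all $v(a,\ell,i)$ with
$a_j=\sigma_j$ and $i\notin S$. In particular, $K_{\ell,[s]}=K$. In the run on $K$, let
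$I_\ell$ be the set of indices $i$ for which some $v(a,\ell,i)$ with $a_j=\sigma_j$ was
returned before the action $x_t$. Call $\ell$ \emph{exceptional} if
$x_t\notin K_{\ell,I_\ell}$.

Fix $S$. On the event $I_\ell=S$, no deleted point has been returned. The run on
$K_{\ell,S}$ with the same seed and losses then receives the same replies and plays the
same $x_t$. By admissibility on that instance, the event
$\{I_\ell=S,\ x_t\notin K_{\ell,S}\}$ has probability at most $\delta$. Summing over $S$
shows that $\ell$ is exceptional with probability at most $2^s\delta\le1/8$.

Put $S_\ell=[s]$ for exceptional groups and $S_\ell=I_\ell$ for the others. Let
$J_t=\{(\ell,i):i\in S_\ell\}$. Then
\begin{equation}\label{eq:J}
 \E|J_t|\le\E\sum_\ell|I_\ell|+k/8,
\end{equation}
and if $x_t\in K$, then $x_t\in K_{\ell,S_\ell}$ for every $\ell$.

\medskip\noindent\textbf{Combining the groups.}
Consider the $n+1$ linear forms
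\[
 \sqrt m\Bigl(z_{j,\sigma_j}-\sum_\ell y_{j,\sigma_j,\ell}\Bigr),\qquad
 \sqrt m\,y_{j,\sigma_j,\ell}-\sum_{i\in S_\ell}w_{\ell,i}\quad(\ell\in[n]).
\]
The first vanishes on $V$ and has norm $\sqrt{m(n+1)}\le n\sqrt{2m}$. The form for
group $\ell$ is nonpositive on the points of $V$ retained in $K_{\ell,S_\ell}$, and has
norm at most $\sqrt{m+s}\le\sqrt{2m}$. Suppose $x_t\in K$. Apply \eqref{eq:cut} to each
form and add the results. The markers cancel, and $4\sqrt2\,rn\le3$, so at $x_t$,
\begin{equation}\label{eq:signal}
 \sqrt m\,z_{j,\sigma_j}\le\sum_{(\ell,i)\in J_t}w_{\ell,i}+3\sqrt m\,(1-\xi).
\end{equation}
By Cauchy--Schwarz, the sum is at most $|J_t|/k+\sqrt k\norm{w-\bar w}$. Substituting
into \eqref{eq:loss} gives
\begin{equation}\label{eq:round}
 f_t(x_t)\ge\theta\bigl(3/4-|J_t|/k\bigr).
\end{equation}
This also holds when $k=1$: use \eqref{eq:signal} if $J_t$ is empty, and nonnegativity
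otherwise. A failed run is charged $GDT\ge\theta T$. Hence, on every run,
$\Reg_T^\circ$ is at least the sum of the right side of \eqref{eq:round} over all phase
rounds.

\medskip\noindent\textbf{Counting replies.}
Now average over $\sigma$ as well. Replies obtained before the first loss of phase $j$
is revealed are independent of $\sigma_j$. In expectation, at most $q/A=1/16$ of them
have $a_j=\sigma_j$. Let $N_j$ count the calls made after that loss and before the last
action of the phase. By \eqref{eq:J}, every round of the phase satisfies
\[
 \frac{\E|J_t|}k\le\frac1{16}+\frac{\E N_j}k+\frac18.
\]
Since $\sum_jN_j\le q\le mk/16$, the right side averages to at most $1/4$ over the
phases. Therefore
\begin{equation}\label{eq:sum}
 \E\Reg_T^\circ\ge m\lfloor T/m\rfloor\,\frac\theta2\ge\frac T{12\sqrt m}.
\end{equation}
The bounds $m\le T$ and $m\le850q/k_*$ give \eqref{eq:lower}.

\medskip\noindent\textbf{Short horizons.}
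If $\lceil16q/k\rceil>T$, then $T\le850q/k_*$, and the maximum in \eqref{eq:lower} is
$\sqrt T$. Repeat the construction with $n=s=k=1$ and $m=T$. Each phase now has one
round, so every $N_j$ is zero. All other steps are unchanged, and \eqref{eq:sum} gives
$\sqrt T/12$. The dimension is still $O(q^2)$, because $T\le17q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The instance in Proposition~\ref{prop:lower} does not depend on the learner. For each
learner, some sequence in the support of the loss distribution attains the average.
Rescaling proves the lower bound.

For the upper bound, normalize $G=D=1$ and fix an instance. We use one learner for each
term in \eqref{eq:rate}. None of them ever fails on the fixed instance, so
$\Reg_T^\circ=\Reg_T$. The term $\sqrt q$ is covered by (F1).

For the second term, take $k=\lceil\max\{1,(\lambda^2q)^{1/3}\}\rceil$ in
Proposition~\ref{prop:smooth} and apply Lemma~\ref{lem:schedule}. Since
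$\lambda/k\le\sqrt{k/q}$, the expected regret is $O(\sqrt T+T\sqrt{k/q})$.

Suppose finally that the third term is the smallest, so that $\delta>0$. If $\kappa>T$,
then $\sqrt q>T$, and (F1) already gives $6\sqrt T$. If $\kappa\le T$, then
$\Lambda=O(\log^{3/2}(2T))$ for all $M\le T$. Proposition~\ref{prop:spot}, with an
accurate list and failure probability $\delta/2$, uses $k=O(\chi\log^{3/2}(2T))$ calls
per round. Lemma~\ref{lem:schedule} with $\Gamma=10$ and $\epsilon=0$ completes the
proof.
\end{proof}

\subsection{Consequences and recovery of previous bounds}\label{sec:consequences}
The hypotheses of Theorem~\ref{thm:main} remain in force.

\begin{corollary}[Range of the fourth-root law]\label{cor:range}
Let $\beta=\infty$. If $\chi=\Omega(\sqrt q)$, then
$\F=\Theta(GD\max\{\sqrt T,Tq^{-1/4}\})$. If $\chi\log^{3/2}(2T)=o(\sqrt q)$ and
$q=o(T^2)$, then $\F=o(GDTq^{-1/4})$.
\end{corollary}
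\begin{proof}
Here $k_*(x)=\min\{\sqrt q,x\}$. Substitute this into \eqref{eq:main}.
\end{proof}
The bound of \citet{aggarwal2026} thus extends to $\delta=1/16$ at its original radius
$r\asymp D/\sqrt q$. It also extends to the radius $D/5$ when $\delta\le2^{-\sqrt q}$.
At constant $\kappa$, however, even $\delta=T^{-100}$ reduces the one-call value to
$\widetilde O(GD\sqrt T)$.

\begin{corollary}[Calls per round for square-root regret]\label{cor:target}
Let $Q=BT$ and $B_*=\min\{T,\max\{1,\lambda\sqrt T\},\chi\}$. The bound
$\F=O(GD\sqrt T)$ requires $B=\Omega(B_*)$, and it holds whenever
$B\ge B_*\log_2^{3/2}(2T)$.
\end{corollary}
\begin{proof}
Since $BT\le q\le2BT$, we have $\Upsilon(x)=O(\sqrt T)$ exactly when $k_*(x)=O(B)$. The
three terms of $k_*(x)$ are $O(B)$ exactly when $B$ is $\Omega(T)$,
$\Omega(\max\{1,\lambda\sqrt T\})$, and $\Omega(x)$, respectively.
\end{proof}

\begin{corollary}[Smooth losses with almost-sure feasibility]\label{cor:smooth}
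At $\delta=0$,
\[
 \F=\Theta\Bigl(GD\max\bigl\{\sqrt T,\ Tq^{-1/2},\
 T\min\{q^{-1/4},(\lambda/q)^{1/3}\}\bigr\}\Bigr).
\]
\end{corollary}
\begin{proof}
Use $\chi=\infty$ and $k_*(\infty)=\max\{1,\min\{\sqrt q,(\lambda^2q)^{1/3}\}\}$.
\end{proof}
The first and third terms form the lower bound in Theorem~5.1 of \citet{aggarwal2026}.
That bound can therefore be strengthened by the term $Tq^{-1/2}$, and no fixed body can
strengthen it further in order.

\section{Finite families of candidate bodies}\label{sec:family}
A lower-bound construction might try to evade Theorem~\ref{thm:main} by choosing its
body at random from a known family. Spot checks remain effective unless the family is
very large. The next result applies, for example, to all instances that have $b$-bit
descriptions in a fixed encoding.

\begin{theorem}[Families of instances]\label{thm:family}
Let $0<\delta\le1/16$ and let $b\ge0$ be an integer. For any family of at most $2^b$
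instances with the same supplied data, there is a $\delta$-admissible learner such that
every run on a member of the family satisfies
\[
 \Reg_T=O\Biggl(GD\sqrt{b+1}\,\max\Biggl\{\sqrt T,\
 T\sqrt{\frac{\kappa\log((b+1)/\delta)\log^{3/2}(\kappa T)}q}\Biggr\}\Biggr).
\]
\end{theorem}

\subsection{Halving construction and proof}
\begin{proof}[Proof of Theorem~\ref{thm:family}]
Normalize $G=D=1$. We construct a learner for each horizon $M\le T$ and apply
Lemma~\ref{lem:schedule}. If $M\le b+1$, play $0$, with regret at most
$\sqrt{(b+1)M}$. Otherwise put $M'=\lceil M/(b+1)\rceil\le2M/(b+1)$.

The learner keeps a set of candidates, initially the whole family, and works in epochs.
At the start of an epoch, let $\widehat\LOO(d)$ be the most frequent reply to $d$ among
the candidates, with ties resolved by a fixed order of the family. Choose a finite
$(M')^{-1/2}$-net $V$ of the range of $\widehat\LOO$, contained in that range. Choose
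directions with $\widehat\LOO(d_v)=v$. Run the spot-checking learner on this list, with
horizon $M'$ and failure probability $\delta/(4b+4)$. Before each action, make one more
call, at the sum of the subgradients seen so far in the epoch.

If a reply differs from $\widehat\LOO$, play $0$, discard the candidates contradicted
by that reply, and end the epoch. Otherwise the epoch ends after $M'$ rounds. If no
candidate remains, play $0$ from then on.

A reply other than the chosen most frequent one is given by at most half of the
candidates. At most $b+1$ epochs therefore end in a disagreement. At most $b+1$ epochs
end otherwise, because $(b+1)M'\ge M$. Apply Proposition~\ref{prop:spot} conditionally
on the start of each epoch. The total failure probability is at most $\delta/2$ on
every instance.

Consider an epoch in which the replies of the first $t$ rounds, and of no later round,
all agree with $\widehat\LOO$. If $t\ge1$, the extra call in round $t$ returns a
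minimizer of $\sum_{s<t}\ip{g_s}\cdot$ over the true body. This point lies in the range
of $\widehat\LOO$. By \eqref{eq:spot}, the first $t-1$ rounds have regret at most
$10\sqrt{M'}$ against every feasible comparator. At most two rounds remain, and they
cost at most $3$ together.

On a member of the family, the candidate set never becomes empty. The regret is then at
most $(2b+2)\cdot13\sqrt{M'}\le37\sqrt{(b+1)M}$. Each round uses
$O(\kappa\log((b+1)/\delta)\log^{3/2}(\kappa T))$ calls, so Lemma~\ref{lem:schedule}
gives the theorem.
\end{proof}

\subsection{How many instances a lower bound needs}
\begin{corollary}[Size of a hard family]\label{cor:family}
Fix $\kappa\ge5$ and $0<\delta\le1/16$, and allow one call per round. Suppose every
$\delta$-admissible learner has worst-case $\E\Reg_T^\circ=\Omega(GDT^{3/4})$ over a
family of $2^b$ instances. Then $b=\Omega(\sqrt T/\log^{5/2}T)$. At $\delta=0$, a single
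instance has this property.
\end{corollary}
\begin{proof}
We may assume $b\le T$. Apply Theorem~\ref{thm:family} with failure probability
$\min\{\delta,1/T\}$. Failed runs contribute at most $GD$ in expectation, so
$\E\Reg_T^\circ=O(GD\sqrt{(b+1)T\log^{5/2}T})$ throughout the family. Comparing this
with $T^{3/4}$ gives the bound on $b$. The last statement is
Corollary~\ref{cor:range}.
\end{proof}

\section{Conclusion}
On a fixed body, certifying a change of action costs
$\widetilde\Theta(\kappa\log(1/\delta))$ oracle calls in the worst case, unless it is
cheaper to build the action from the replies themselves. This determines how far the
fixed-body lower bounds of \citet{aggarwal2026} extend in confidence, roundness, and
smoothness. The factor $\log^{3/4}T$ in Theorem~\ref{thm:main} and the optimal
dependence on $b$ in Theorem~\ref{thm:family} remain open.

\end{document}
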